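# HIGHER ORDER STEPS AND THE AVERAGE COMPLEXITY OF A DESCENT ALGORITHM FOR P-MATRIX LCPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We analyze Murty's Euclidean distance descent algorithm for P-matrix LCPs in the sign-invariant model, where the lexicographic Lemke method takes $O(n^2)$ steps on average on nondegenerate data. We construct problems of order $n$, with entries of $O(n)$ bits, for which the shortest run of the algorithm has expected length at least $\frac18(3/2)^{n/2}$ under random sign changes. The bound covers every permitted initial basis and every single or block pivot rule. It is caused by the steps that use higher order separation: for each fixed $d$, the largest possible expected number of steps of order at most $d$ is $\Theta(n^d)$.

KEYWORDS: Linear Complementarity Problem, P-matrix, Higher Order Separation, Nearest Point Problem, Principal Pivoting Method, Sign-Invariant Model.

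## 1. INTRODUCTION

Let $M$ be a P-matrix of order $n$, that is, a matrix with positive principal minors. For each $q\in R^n$, the LCP $(q,M)$

$$w-Mz=q,\qquad w,z\ge 0,\qquad w^Tz=0 \tag{1}$$

has exactly one solution [7]. Murty [5] proposed to find it by moving among the complementary cones so that the distance from $q$ to the current cone keeps falling. If the nearest point of that cone is in the relative interior of a facet, the classical strict separation property supplies the next pivot. For faces of higher codimension he proved higher order separation theorems. He left the complexity of the algorithm open, and hoped that some variant would be polynomially bounded.

A worst case example would still leave room for a polynomial average, and this is what happens with Lemke's method. That method can take exponentially many steps [4]. But suppose that the data are nondegenerate and that $(Sq,SMS)$ has the same distribution as $(q,M)$ for every diagonal matrix $S$ of signs. Todd [9] proved that the lexicographic Lemke method then takes $O(n^2)$ steps on average, whatever the distribution is otherwise. Adler and Megiddo [1] obtained similar results for linear programming. It is natural to ask whether some variant of the descent algorithm has such a guarantee.

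We show that none of the variants in [5] has one, even if the pivots are chosen with knowledge of the solution. Call the codimension of the face carrying the nearest point the *order* of the step. Fix $(q,M)$ and choose $S$ uniformly at random. The expected number of steps of order at most $d$ is never more than $(en/d)^d$ (Theorem 1). There are problems for which it is at least $\frac14(n/(12d))^d$ under every rule, and problems for which the expected total is at least $\frac18(3/2)^{n/2}$ (Theorem 3). Long runs need not be rare: for other problems, with probability at least $1-2/n$, every run has $2^{\Omega(n/\log^2 n)}$ steps (Theorem 4). The matrices in these examples are strictly diagonally dominant, so each of the sign-changed problems can be solved in $O(n)$ pivots by the method of Pang and Chandrasekaran [6].

We know of no earlier average case analysis of this algorithm. Lower bounds valid for all pivot rules were proved for the active-set method by Disser and Mosis [3] and by Bach, Disser, Huiberts and Mosis [2]. Those concern the worst case of a different method. Our upper bound uses the sign counting argument of [1,9]. Our example uses the familiar device of folding a line repeatedly, as in [4,8], but random signs destroy such a folding. The new ingredient is a feedback loop through which the distance function itself records the signs and repairs the folds.

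## 2. STEPS OF BOUNDED ORDER

We write $D_{.j}$ for column $j$ of a matrix $D$. A *complementary basis* for (1) is a matrix $A$ with $A_{.j}\in\{I_{.j},-M_{.j}\}$ for all $j$. It is nonsingular, and its cone is $\operatorname{Pos}(A)=\{A\alpha:\alpha\ge0\}$. Given such bases $A^0,\dots,A^R$, let $A^r\alpha^r$ be the point of $\operatorname{Pos}(A^r)$ nearest to $q$ in the Euclidean norm. Let $\delta^r$ be its distance from $q$, and let $J_r=\{j:\alpha^r_j>0\}$. The sequence is a *chain* if

i) $A^0$ has a column whose ray is nearest to $q$ among the rays of the $2n$ vectors $I_{.j},-M_{.j}$;

ii) $A^r\alpha^r\in \operatorname{Pos}(A^{r+1})$ for each $r<R$;

iii) $\delta^R=0$.

Its *steps* are the indices $r<R$, and the *order* of step $r$ is $n-|J_r|$. A *run* is a chain in which $\delta^r$ decreases strictly.

The algorithm of [5] starts from any basis satisfying (i). In each step it considers the hyperplane through $A^r\alpha^r$ orthogonal to $q-A^r\alpha^r$. The higher order separation theorems show that this hyperplane strictly separates some complementary pair with index outside $J_r$. The algorithm pivots on one such pair, or on all of them in the block variant, and the distance falls. Since the columns indexed by $J_r$ are kept, every variant produces a run.

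For $\sigma\in\{-1,+1\}^n$, put $S=\operatorname{diag}(\sigma)$. Then $SMS$ is a P-matrix. Let $T_d^-(\sigma)$ and $T_d^+(\sigma)$ be the least and the greatest number of steps of order at most $d$ in a run for $(Sq,SMS)$. Thus $T_n^-$ is the length of the shortest run. Probabilities and expectations refer to uniformly distributed $\sigma$.

Multiplication by $S$ is an isometry. We therefore keep $q$ fixed from now on, and regard the $j$th complementary pair as $\{\sigma_jI_{.j},-\sigma_jM_{.j}\}$.

**THEOREM 1:** For every P-matrix $M$, every $q$, and $1\le d\le n$,

$$\mathbb E\,T_d^+\le\sum_{i=1}^d\binom ni\le (en/d)^d .$$

**PROOF:** Fix $J\subset\{1,\dots,n\}$ and vectors $D_{.j}\in\{I_{.j},-M_{.j}\}$ for $j\in J$. Let $\sum_{j\in J}\beta_jD_{.j}$ be the orthogonal projection of $q$ on their span. Suppose that a step has $J_r=J$ and uses the columns $\sigma_jD_{.j}$ for $j\in J$. Its nearest point is then this projection, so $\sigma_j\beta_j>0$ for all $j\in J$. This event has probability at most $2^{-|J|}$.

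The chosen vectors determine $\delta^r$, so a run has at most one such step. There are $2^{|J|}$ choices of vectors for each $J$, and a step of a run has $|J_r|<n$. Summing over the sets $J$ with $n-d\le |J|<n$ proves the theorem. ∎

In particular, a run has on average at most $n$ steps of order one, the steps covered by classical strict separation.

## 3. THE EXAMPLE

Let $m,k,p$ be positive integers and let $n=(m+1)(k+1)+p$, so that $n\ge5$. Put

$$\lambda=16k^2,\qquad B=200n^3,\qquad \gamma=100^n,\qquad \eta=\gamma^{-2},\qquad L=\eta^{-6}.$$

Since $(81k^2)^m\le 9^{(k+1)m}\le 9^n$, we have

$$\gamma\ge\max\{100nB,\ 100n^5,\ 8n(81k^2)^m\}. \tag{2}$$

We use (2) in numerical estimates without further mention.

The $n$ indices are of five kinds:

- $k$ *clocks*, denoted by $c$;
- one *gate*, denoted by $0$;
- $m$ *folds* $i=1,\dots,m$;
- for each fold $i$, $k$ *latches* $il$, where $l=1,\dots,k$;
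- $p$ *markers* $[1],\dots,[p]$.

Define the linear forms $t=\sum_c z_c$, $G=\sum_{i,l}z_{il}$ and $h=2t-z_0/L$. Define affine forms in $z$ by

$$
\begin{aligned}
y_c&=2-2\eta G,\\
y_0&=L(2t-1),\\
y_1&=z_0-Lt,\\
y_{il}&=8k(2z_i-y_i)/L-\eta h &&(1\le i\le m),\\
y_{i+1}&=\lambda(2z_i-y_i)+Bh-2B\eta^{-1}\textstyle\sum_l z_{il}&&(1\le i\le m),\\
y_{[j]}&=y_{m+1}+5kjh&&(1\le j\le p).
\end{aligned}\tag{3}
$$

The form $y_{m+1}$ is auxiliary and belongs to no index. The other $n$ forms make up a vector $y(z)$, and the data are defined by

$$Mz+q=z-y(z). \tag{4}$$

Thus $M$ has unit diagonal, $q_0=L$, $q_c=-2$ for each clock, and the other entries of $q$ are zero.

Here is the idea. The gate makes the algorithm start with $t$ at most about $1/2$, and the clocks then push $t$ upward. While $t$ crosses a very short interval around $1$, the folds pass through $2^m$ sign patterns, provided that the offset subtracted after fold $i$ has the sign $\sigma_i$. The latches supply this offset. They are pushed to the side $\sigma_i$ while $t$ is still near $1/2$. The term $2\eta G$ then gives each latch with $\sigma_{il}=+1$ a double well, which holds it on that side. The markers multiply the number of steps by $p+1$.

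**LEMMA 1:** After its columns are multiplied by suitable positive integers, $M$ becomes a strictly row diagonally dominant integer matrix with positive diagonal and entries of $O(n)$ bits. In particular, $M$ is a P-matrix.

**PROOF:** Put $Y_i=4kL(81k^2)^{i-1}$ and

$$v_c=1,\quad v_0=3kL,\quad v_i=2Y_i,\quad v_{il}=41kY_i/L,\quad v_{[j]}=2Y_{m+1}.$$

For an affine form $f$ with linear part $\sum f_jz_j$, let $\langle f\rangle=\sum|f_j|v_j$. We show that $\langle y_j\rangle<v_j$ for every index $j$.

We have $\langle y_0\rangle=2kL$, $\langle h\rangle=5k$ and $\langle y_1\rangle=Y_1$. If $\langle y_i\rangle\le Y_i$, then $\langle 2z_i-y_i\rangle\le5Y_i$, and so

$$\langle y_{il}\rangle\le 40kY_i/L+5k\eta<v_{il},\qquad
\langle y_{i+1}\rangle\le80k^2Y_i+5kB+82Bk^2\eta^5Y_i\le Y_{i+1}.$$

Finally,

$$\langle y_{[j]}\rangle\le Y_{m+1}+25k^2p<v_{[j]},\qquad \langle y_c\rangle=2\eta\sum v_{il}\le5n\eta(81k^2)^m<1.$$

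So $M\operatorname{diag}(v)$ is strictly row diagonally dominant. By (3), $L^2M$ is integral. Since $L$ and the $v_j$ are integers of $O(n)$ bits, $L^2M\operatorname{diag}(v)$ has the stated properties. ∎

Positive column scaling changes no ray or cone, so we continue to work with $M$ itself.

**LEMMA 2:** Every column $D$ of $I$ or $M$ other than $I_{.0}$ satisfies $|D^Tq|<L\|D\|$. If $\sigma_0=+1$, the ray of $I_{.0}$ is the only nearest ray, and its squared distance from $q$ is $4k$.

**PROOF:** If $D$ has a zero in row $0$, then $|D^Tq|\le2\sqrt k\,\|D\|$. The remaining columns are $M_{.0}$ and the $M_{.c}$. We have $M_{.0}^Tq=L$ and $|M_{.c}^Tq|=2L^2+2$, while rows $0$ and $1$ give $\|M_{.0}\|\ge\sqrt2$ and $\|M_{.c}\|\ge\sqrt5L$. This proves the first claim. The second follows because the squared distance from $q$ to the ray of a vector $D$ is $\|q\|^2-\max(0,D^Tq)^2/\|D\|^2$. ∎

## 4. THE ALGORITHM ON THE EXAMPLE

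Call an index $j$ *positive* or *negative* according to the sign $\sigma_j$. Call $\sigma$ *good* if the gate is positive, some clock is positive, and every positive fold has a positive latch. In this section $\sigma$ is fixed and good.

For $x\in R^n$, set

$$z_j=(x_j+\sigma_j|x_j|)/2,\qquad w_j=z_j-x_j.$$

This parametrizes the pairs $(w,z)$ with $\sigma_jw_j\ge0$, $\sigma_jz_j\ge0$ and $w_jz_j=0$ for all $j$. As $SMS$ is a P-matrix, $x\mapsto w-Mz$ is a bijection of $R^n$. It maps the orthants

$$O=\{x:s_jx_j\ge0\text{ for all }j\},\qquad s\in\{-1,+1\}^n,$$

onto the complementary cones. The column $\sigma_jI_{.j}$ is used when $s_j=-\sigma_j$. By (4), the squared distance from $q$ to $w-Mz$ is

$$\Phi(x)=\sum_ja_j^2,\qquad\text{where } a_j=x_j-y_j(z).$$

A chain thus becomes a sequence of orthants $O_r$ such that the minimizer $x^r$ of $\Phi$ on $O_r$ also lies in $O_{r+1}$.

The *word* of an orthant is $b=(s_1,\sigma_1s_2,\dots,\sigma_{m-1}s_m)$. Write $b^-=(-,+,\dots,+)$ and $b^+=(+,+,\dots,+)$. Put

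$$\tau=t-1,\qquad \theta_i=y_{il}+\eta,\qquad x_{m+1}=y_{m+1},\qquad a_{m+1}=0.$$

Note that $\theta_i$ does not depend on $l$. Since $2z_i-y_i=\sigma_i|x_i|+a_i$, we have for $1\le i\le m$

$$\sigma_ix_{i+1}=\lambda|x_i|-\kappa_i,\qquad\text{where }
\kappa_i=\sigma_i\Big[B\Big(2\eta^{-1}\sum_lz_{il}-h\Big)-\lambda a_i-a_{i+1}\Big]. \tag{5}$$

Call $x$ *admissible* if $x_0\ge0$ and $\Phi(x)\le4k$. At such a point, $|a_j|\le2k$ for all $j$, and $z_0=x_0=L(2t-1)+a_0$. Substitution in (3) gives

$$t>0,\qquad h=1-a_0/L,\qquad |x_1-L\tau|\le4k,\qquad \big|\theta_i-8k\sigma_i|x_i|/L\big|\le17k^2/L. \tag{6}$$

Since $5kh>4k$ and $5kph+2k<B/2$, the markers satisfy

$$x_{[1]}<\dots<x_{[p]},\qquad |x_{[j]}-x_{m+1}|<B/2. \tag{7}$$

**LEMMA 3:** Let $x$ be admissible. For $1\le i\le m$ the following hold.

a) If $|x_1|\ge\eta^{-2}$, then $\sigma_ix_{i+1}\ge|x_1|$.

b) $|\theta_i|\le\gamma(|\tau|+2\eta^4)$.

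c) If $x_0=0$, then $x_1<0$, $\sigma_ix_{i+1}\ge L/3$, and $\sigma_ix_{il}>0$ for all $l$.

**PROOF:** By (6), $|z_{il}|\le|x_{il}|\le8k|x_i|/L+3k$. Hence

$$|\kappa_i|\le16Bk^2\eta^5|x_i|+6Bk^2/\eta+2B+34k^3\le|x_i|+\eta^{-2}.$$

If $|x_i|\ge\eta^{-2}$, then (5) gives $\sigma_ix_{i+1}\ge(\lambda-2)|x_i|\ge|x_i|$. This proves (a) by induction.

In all cases, $|x_{i+1}|+\eta^{-2}\le(\lambda+1)(|x_i|+\eta^{-2})$. So by (6),

$$|\theta_i|\le 8k(|x_i|+\eta^{-2})/L\le8k(\lambda+1)^m\big(|\tau|+(4k+\eta^{-2})/L\big),$$

which gives (b).

If $x_0=0$, then $Lt\ge L/2-k$ and $x_1=-Lt+a_1\le-L/3$. By (a), $\sigma_ix_{i+1}\ge L/3$ for all $i$. Then (6) gives

$$\sigma_ix_{il}=\sigma_i(\theta_i-\eta+a_{il})\ge8k/3-17k^2/L-\eta-2k>0.\qquad∎$$

Call an orthant *locked* if it contains an admissible point, $s_0=+1$, and $s_{il}=\sigma_i$ for every positive latch $il$. The next lemma is the main step. It shows that the nearest point computation keeps these latches away from zero, so that no rule can pivot on them.

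**LEMMA 4:** Let $O$ be a locked orthant whose word is not $b^+$, and let $x$ minimize $\Phi$ on $O$. Then $\Phi(x)>0$, $x_0>0$, and $x_{il}\ne0$ for every positive latch. Moreover,

$$B/2\le\kappa_i\le(8k^2-\tfrac12)B\qquad(1\le i\le m). \tag{8}$$

**PROOF:** The point $x$ is admissible. We derive an expression for $\Phi$ on $O$ and then compare $x$ with an explicit point $\hat x\in O$.

*The clock terms.* Let $K_1$ be the set of clocks with $\sigma_c=s_c=+1$, let $K_2$ be the set with $s_c=-1$, and let $K_3$ be the rest. On $O$ we have $z_c=x_c$ for $c\in K_1$, $x_c\le z_c\le0$ for $c\in K_2$, and $z_c=0$ for $c\in K_3$. Since $t>0$ at $x$, the set $K_1$ is nonempty. Put

$$\rho=2-1/|K_1|\in[1,2),\qquad \mu=\rho|K_1|+2|K_2|\in[1,2k-1].$$

Expanding $a_c=x_c-2+2\eta G$ and using $(2-\rho)|K_1|=1$, we get on $O$

$$\sum_ca_c^2=\rho^2|K_1|+4|K_2|-2\rho\tau-4\mu\eta G+U, \tag{9}$$

where

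$$U=\sum_{K_1}(a_c+\rho)^2+\sum_{K_2}\big[(a_c+2)^2+2\rho z_c-4x_c\big]+\sum_{K_3}a_c^2\ \ge0.$$

*The latch terms.* Define

$$\hat x_{il}=\begin{cases}(2\mu-1)\eta&\text{if }\sigma_{il}=+1,\ \sigma_i=+1,\\ -\eta&\text{if }\sigma_{il}=+1,\ \sigma_i=-1,\\ 0&\text{if }\sigma_{il}=-1.\end{cases}$$

The corresponding $\hat z_{il}$ equals $\hat x_{il}$ in the first case and $0$ in the others. Also $0\le\hat x_{il}+\eta\le4k\eta$. Put $\xi_{il}=x_{il}-\hat x_{il}-\theta_i$, so that $a_{il}=\xi_{il}+\hat x_{il}+\eta$. Then

$$a_{il}^2-4\mu\eta z_{il}=\big[(\hat x_{il}+\eta)^2-4\mu\eta\hat z_{il}\big]+\xi_{il}^2-2(\hat x_{il}+\eta)\theta_i+V_{il}, \tag{10}$$

where

$$V_{il}=2(\hat x_{il}+\eta)(x_{il}-\hat x_{il})-4\mu\eta(z_{il}-\hat z_{il}).$$

As $O$ is locked, $z_{il}=x_{il}$ on $O$ in the first case and $z_{il}=0$ in the second. In both cases $V_{il}=0$. In the third case, $V_{il}=2\eta x_{il}-4\mu\eta\min(x_{il},0)\ge0$.

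Combining (9) and (10), we obtain on $O$

$$\Phi=E-2\rho\tau+\sum\xi_{il}^2-2\sum(\hat x_{il}+\eta)\theta_i+W. \tag{11}$$

Here $E$ is a constant with $E\ge1-32nk^2\eta^2\ge1/2$. The term $W\ge0$ is the sum of $U$, the $V_{il}$, and the $a_j^2$ for the gate, folds and markers.

*The comparison point.* The latch coordinates of $\hat x$ have been defined. Put

$$\hat\kappa_i=\sigma_iB\Big(2\eta^{-1}\sum_l\hat z_{il}-1\Big).$$

For a negative fold, $\hat\kappa_i=B$. A positive fold has between $1$ and $k$ positive latches, because $\sigma$ is good. In either case,

$$B\le\hat\kappa_i\le(8k^2-1)B. \tag{12}$$

By (7), the markers with $s_{[j]}=-1$ are those with $j\le j_0$, for some $j_0\in\{0,\dots,p\}$. Put $\hat x_{[j]}=5k(j-j_0)$ and $\hat x_{m+1}=-5kj_0$. For $i=m,\dots,1$, put

$$\hat x_i=s_i(\hat\kappa_i+\sigma_i\hat x_{i+1})/\lambda.$$

By (12) and downward induction, $0\le s_i\hat x_i\le B$. Let $\hat t=1+\hat x_1/L$ and $\hat G=\sum\hat z_{il}$, so that $0\le\hat G\le4nk\eta$. Put $\hat x_0=L(2\hat t-1)$. Let $\hat x_c$ be $\hat t/|K_1|$ on $K_1$, zero on $K_2$, and $2-2\eta\hat G$ on $K_3$.

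Then $\hat x\in O$. At $\hat x$ we have $t=\hat t$ and $h=1$. Forward substitution in (3) shows that $a_j=0$ for the gate, the folds, the markers and the clocks in $K_3$. All $V_{il}$ vanish, $\xi_{il}=-\theta_i$, and $|\tau|,|\theta_i|\le8kB/L\le\eta^5$. Also,

$$W=|K_1|\big(\tau/|K_1|+2\eta\hat G\big)^2+|K_2|(2\eta\hat G)^2\le k(9nk\eta^2)^2\le81n^5\eta^4.$$

So (11) gives

$$\Phi(\hat x)\le E+82n^5\eta^4. \tag{13}$$

*The minimizer.* We now evaluate (11) at $x$. The word of $O$ is not $b^+$, so $x_1<\eta^{-2}$ by Lemma 3(a). By (6), $\tau\le2\eta^4$, and therefore $-2\rho\tau\ge2|\tau|-12\eta^4$. By Lemma 3(b),

$$2\sum(\hat x_{il}+\eta)|\theta_i|\le8nk\eta\gamma(|\tau|+2\eta^4)\le|\tau|+2\eta^4.$$

Hence

$$\Phi(x)\ge E+|\tau|+\sum\xi_{il}^2-14\eta^4>0.$$

Comparison with (13) yields $|\tau|+\sum\xi_{il}^2\le\gamma\eta^4$. Thus $x_0=L(1+2\tau)+a_0>0$. Lemma 3(b) now gives $|\theta_i|\le2\eta^3$, and so

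$$|z_{il}-\hat z_{il}|\le|x_{il}-\hat x_{il}|\le\sqrt\gamma\,\eta^2+2\eta^3\le\eta/\gamma.$$

A positive latch has $|\hat x_{il}|\ge\eta$, so $x_{il}\neq0$. Finally,

$$|\kappa_i-\hat\kappa_i|\le2kB/\gamma+2kB/L+34k^3\le B/2,$$

and (8) follows from (12). ∎

**LEMMA 5:** Let $O$ and $x$ be as in Lemma 4, and let $b$ be the word of $O$. At most one of the fold and marker coordinates of $x$ is zero. If $x_m=0$, all marker coordinates have the strict sign $-\sigma_m$. If $x_i=0$ for a fold $i<m$, they all have the strict sign $\sigma_m$, and $(b_{i+1},\dots,b_m)=(-,+,\dots,+)$.

**PROOF:** By (5) and (8), $x_i=0$ implies $\sigma_ix_{i+1}\le-B/2$. Likewise, $|x_j|\ge B/2$ for a fold $j$ implies

$$\sigma_jx_{j+1}\ge8k^2B-\kappa_j\ge B/2.$$

So if $x_i=0$, then $\sigma_jx_{j+1}\ge B/2$ for $i<j\le m$. Thus the later fold coordinates are nonzero and have the stated signs. Also $|x_{m+1}|\ge B/2$, so by (7) every marker coordinate has the strict sign of $x_{m+1}$. Two marker coordinates cannot both vanish, again by (7). ∎

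**THEOREM 2:** Let $\sigma$ be good, with $\nu$ negative latches. Every sequence of complementary bases that satisfies (ii) and (iii), and whose first basis contains $I_{.0}$, has at least $(p+1)(2^m-1)$ steps of order at most $\nu+k$. By Lemma 2, this applies to every chain.

**PROOF:** We have $x^0_0\le0$ and $\Phi(x^0)\le4k$. By (ii), $\Phi(x^r)\le4k$ for all $r$.

We first show that $x^R_0>0$. At $x^R$ we have $x=y(z)$, so all clock coordinates have a common value $\omega$. Suppose that $x_0\le0$. Then $z_0=0$ and $t\le1/2$. Since some clock is positive, this forces $\omega<1$. The forms for the folds and latches have no constant terms. So the inequalities $\langle y_j\rangle<v_j$ of Lemma 1 give $|z_j|\le|y_j|\le v_j|\omega|$ for these indices, by induction in the order of their definition. The clock equation then gives $|\omega-2|\le\langle y_c\rangle|\omega|\le|\omega|$. This implies $\omega\ge1$, a contradiction.

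Let $r_0+1$ be the first index with $x_0^{r_0+1}>0$. As $x^{r_0}$ and $x^{r_0+1}$ lie in a common orthant, $x^{r_0}_0=0$. By Lemma 3(c) and (7), the orthant $O_{r_0+1}$ is locked, its word is $b^-$, and all marker coordinates of $x^{r_0}$ have the strict sign $\sigma_m$.

Suppose that $O_r$ is locked and its word is not $b^+$. Lemma 4 shows that $r<R$ and that $O_{r+1}$, which contains $x^r$, is also locked. So there is a first index $r_1>r_0$ at which the word is $b^+$, and Lemmas 4 and 5 apply whenever $r_0<r<r_1$. For these $r$, the zero coordinates of $x^r$ comprise at most $\nu$ latches, at most $k-1$ clocks (as $t>0$), and at most one fold or marker. These steps therefore have order at most $\nu+k$. It remains to count them.

Join two words by an edge with label $i$ if they differ only in position $i$, and either $i=m$ or their common part after position $i$ is $(-,+,\dots,+)$. This graph is a path through all $2^m$ words, with ends $b^-$ and $b^+$; it is the reflected Gray code. Indeed, this is clear for $m=1$. For $m>1$, the words with a given first letter form a path by induction, and the only edge with label $1$ joins the ends $(\pm,-,+,\dots,+)$ of these two paths. Every word lies on exactly one edge with label $m$. So the labels along the path alternate between $m$ and smaller values, beginning with $m$.

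By Lemma 5, for $r_0<r<r_1$ the words of $O_r$ and $O_{r+1}$ are equal or adjacent, and a move along an edge with label $i$ requires $x^r_i=0$.

Fix a word $b\ne b^+$. Let $r''+1$ be the first index after $r_0$ at which the word is the successor of $b$ on the path from $b^-$ to $b^+$. Let $r'\ge r_0$ be least such that $O_{r'+1},\dots,O_{r''}$ all have word $b$. If $b=b^-$, then $r'=r_0$. Otherwise the word of $O_{r'}$ is the predecessor of $b$. In both cases, Lemma 5 and the alternation of labels show that each marker coordinate has opposite strict signs at $x^{r'}$ and $x^{r''}$.

Consecutive minimizers lie in a common orthant. So each marker coordinate vanishes at some $x^r$ with $r'<r<r''$, and by (7) different markers vanish at different $r$. Hence at least $p+1$ of the steps between $r_0$ and $r_1$ have word $b$. Summing over the $2^m-1$ words $b\neq b^+$ completes the proof. ∎

## 5. LOWER BOUNDS UNDER RANDOM SIGNS

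Call $(q,M)$ a *dominant problem* if its entries are integers of $O(n)$ bits and $M$ is strictly row diagonally dominant with positive diagonal. By Lemma 1, the example can be taken to be of this kind. Sign changes preserve the property.

**THEOREM 3:** Let $n\ge5$.

a) There is a dominant problem of order $n$ with $\mathbb E\,T_n^-\ge\frac18(3/2)^{n/2}$.

b) There is a dominant problem of order $n$ with $\mathbb E\,T_d^-\ge\frac14\big(n/(12d)\big)^d$ for all $d=1,\dots,n$.

**PROOF:** Take $k=1$, so that $n=2m+2+p$. Now $\sigma$ is good exactly when the gate and the clock are positive and the fold of each negative latch is negative. So the probability that $\sigma$ is good and has exactly $\nu$ negative latches is

$$\frac14\binom m\nu4^{-\nu}\,2^{-(m-\nu)}.$$

By Theorem 2 and the inequality $2^m-1\ge2^{m-1}$,

$$\mathbb E\,T_d^-\ge\frac{p+1}8\sum_{\nu=0}^{d-1}\binom m\nu2^{-\nu}. \tag{14}$$

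For (a), take $p=1$ if $n$ is odd and $p=2$ if $n$ is even. With $d=n$, the right side of (14) is $\frac{p+1}{8}(3/2)^{(n-2-p)/2}$. In both cases this is at least $\frac18(3/2)^{n/2}$.

For (b), take $m=\lfloor(n-1)/3\rfloor$. Then $p\ge1$ and $p+1\ge m\ge n/6$. If $d\le m$, the term $\nu=d-1$ contributes at least

$$\frac m8\binom m{d-1}2^{1-d}\ge\frac14\binom md2^{-d}\ge\frac14\Big(\frac m{2d}\Big)^d\ge\frac14\Big(\frac n{12d}\Big)^d.$$

If $d>m$, the claimed bound is below $1/4$, and the term $\nu=0$ suffices. ∎

So Theorem 1 is best possible up to a factor $2^{O(d)}$, and its exponent $d$ cannot be lowered by any choice of pivot rule. Taking $k$ larger gives a bound that holds for most sign changes.

**THEOREM 4:** Let $n$ and $N$ be positive integers, put $k=\lceil2\log_2n\rceil$, and suppose that

$$m=\Big\lfloor\frac{\lfloor n/N\rfloor-1}{k+1}\Big\rfloor-1\ \ge1.$$

Then there is a dominant problem of order $n$ for which $T_n^-\ge2^m$ with probability at least $1-2^{-N}-1/n$.

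**PROOF:** Choose $p\ge1$ so that the example has order $\lfloor n/N\rfloor$. Form the direct sum of $N$ copies of it, and fill up to order $n$ with blocks of order one having $M=1$ and $q=0$.

All gates are negative with probability $2^{-N}$. The probability that some copy has only negative clocks, or that some fold has only negative latches, is at most $N(m+1)2^{-k}\le1/n$. Suppose that neither event occurs. Then every copy with a positive gate has good signs.

By the inequality in Lemma 2, the nearest rays are exactly those of the unit columns of the positive gates. The first basis of any chain contains one of these columns. Cones and nearest points in a direct sum decompose by blocks, so the restriction of the chain to that column's copy satisfies (ii) and (iii). By Theorem 2, the chain has at least $2(2^m-1)\ge2^m$ steps. ∎

With $N=\lceil\log_2n\rceil$, this gives $2^{\Omega(n/\log^2n)}$ steps with probability at least $1-2/n$. For any fixed $\varepsilon>0$ and large $n$, a suitable constant $N$ gives $2^{\Omega(n/\log n)}$ steps with probability at least $1-\varepsilon$.

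These bounds do not depend on degeneracy, for they hold throughout a neighborhood of the data. To see this, fix $\sigma$. A run repeats no basis, so there are only finitely many possible sequences of column choices. For each of them, the coefficient vectors $\alpha^r$ depend continuously on the data. Condition (ii) says that $\alpha_j^r=0$ wherever $A^r$ and $A^{r+1}$ differ, so (i)–(iii) are closed conditions. Hence every run for sufficiently close data is a chain for the original data. Positive coefficients stay positive, so the perturbation increases the order of no step. As the lower bounds were proved for all chains, they carry over.

Now draw the data uniformly from such a neighborhood and apply a random sign change. This gives a sign-invariant distribution with a density, supported on diagonally dominant P-matrices. For the example of Theorem 3(a), the lexicographic Lemke method averages $O(n^2)$ steps under this distribution [9], while every variant of the descent algorithm in [5] averages at least $\frac18(3/2)^{n/2}$.

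The best base in Theorem 3(a) lies between $\sqrt{3/2}$ and $2$, and we have not determined it. We also do not know whether the shortest run can have $2^{\Omega(n)}$ steps with probability bounded away from zero. Our examples have entries of very different magnitudes, so they leave open the behavior of the algorithm on well scaled random data.
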